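# Restarts suffice for learning in changing environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simplest response to a changing environment is to restart the learner. In their study of piecewise Lipschitz functions, Balcan, Dick and Sharma observed that a randomly restarted Exponential Forecaster has the weights of Fixed Share in expectation, and yet suffers linear shifting regret. We ask whether a better choice of restart times repairs it, and show that it does. For any algorithm with static regret $O(n^\gamma)$ after $n$ rounds, $0<\gamma<1$, we give an online rule which restarts a single copy of it and has expected regret $O(\sum_i |I_i|^\gamma)$ against every segmentation $I_1,I_2,\dots$ of an oblivious adversarial sequence. Up to a constant factor, this is the guarantee obtained by knowing the best restart times in advance. For the Exponential Forecaster in dimension $d\ge3$, we prove that rules which are deterministic, or which ignore the data, have $s$-shifted regret $\Omega((sd)^{1/3}T^{2/3})$. With a constant step size, the optimal regret of a restart rule on Lipschitz functions is $\Theta(\sqrt{sdT}\log(T/sd))$.

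## 1 Introduction

In online optimization a player repeatedly picks a point $\rho_t$ in a set $\mathcal C\subset\mathbb R^d$, then sees a utility function $u_t:\mathcal C\to[0,H]$ and earns $u_t(\rho_t)$. *Shifting regret* [12] compares the player with a sequence of points that is constant on each of $s$ time segments. Balcan, Dick and Sharma [2] bound it for piecewise Lipschitz functions with *dispersed* discontinuities [3], which arise in data-driven algorithm configuration. Their algorithm, Fixed Share EF, samples in round $t$ from a mixture of $t$ Exponential Forecasters, one for each possible starting time.

Their analysis uses a simpler algorithm, Random Restarts EF, which keeps one forecaster and resets it with a fixed probability in each round. Its expected weights equal those of Fixed Share EF, but with the same parameters its regret is linear [2, Appendix B]. Is the mixture needed, or were the restart times badly chosen?

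There is a good reason to suspect the former. A restart cannot be undone, and it may cost about $\sqrt T$, which is the entire regret budget. An adversary can imitate the beginning of a shift many times and never complete it.

*Our results*: We show that the mixture is not needed. One copy of an arbitrary no-regret algorithm, controlled only through restarts, competes with all segmentations at once and with no logarithmic overhead (Theorem 4). For dispersed functions this gives the regret bound of [2] without knowledge of $s$. A second rule applies to constant step sizes and has a high-probability guarantee (Theorem 5). With our lower bounds, we obtain the following picture for the Exponential Forecaster on bounded Lipschitz functions on the cube, $d\ge3$.

| Restart rule | Step sizes | $s$-shifted regret |
|---|---|---|
| any rule that ignores the data | any | $\Omega((sd)^{1/3}T^{2/3})$ |
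| any deterministic rule | any | $\Omega((sd)^{1/3}T^{2/3})$ |
| best rule (Algorithm 2) | best constant | $\Theta(\sqrt{sdT}\log(T/sd))$ |
| Algorithm 1 | decreasing | $O(\sqrt{sdT\log T})$ for all $s$ |

Earlier reductions from shifting to static regret aggregate the predictions of several copies of the base algorithm, usually $\Theta(\log T)$ of them [11, 7, 13]. Lu and Hazan [16] reduce this to $O(\epsilon^{-1}\log\log T)$ copies, at regret $\tilde O(|I|^{(1+\epsilon)/2})$ on each interval $I$. Closest to our result is that of Pasteris, Hicks, Mavroudis and Herbster [18], who first obtained $O(\sum_i\sqrt{|I_i|})$ for all segmentations, by mixing $\Theta(\log T)$ copies. We match their bound with one copy and no mixing, and we follow them in charging the regret to a tree of time windows. In exchange we need randomization, an oblivious adversary, and the values of offline optima. Our lower bounds show that randomization is necessary and that the restart times must be hidden from the adversary.

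Restart methods are known to be optimal under variation budgets [4], and nearly optimal for piecewise stationary stochastic data [1, 20], where concentration makes false alarms rare. We know of no earlier restart rule with shifting regret $o(T^{2/3})$ for the Exponential Forecaster on adversarial data. There false alarms cannot be made rare, and our rules instead make them pay for themselves on average.

We borrow several ingredients. The statistics we monitor are relatives of Page's CUSUM [17]. The exponential threshold comes from randomized ski rental [15]. The idea of keeping the regret to one default option very small appears in [9, 14], and with switching costs in [8].

*Overview*: Section 2 defines restart rules and Section 3 presents our two rules. Section 4 states and proves their guarantees, and Section 5 discusses implementation. Lower bounds are in Section 6.

## 2 Problem setup

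Fix a norm on $\mathbb R^d$, and let $\mathcal C$ be a convex body inside a ball of radius $R$. The utilities $u_1,\dots,u_T:\mathcal C\to[0,H]$ are measurable and *oblivious*: they are fixed in advance, or drawn independently of the player's randomness. A *segmentation* is a partition $\mathcal S$ of $[T]$ into intervals.

**Definition 1.** The $s$-shifted regret is
$$\mathbb E\Big[\max_{|\mathcal S|\le s}\sum_{I\in\mathcal S}\sup_{\rho\in\mathcal C}\sum_{t\in I}u_t(\rho)-\sum_{t=1}^Tu_t(\rho_t)\Big].$$

**Definition 2** ([2, 3]). The utilities are $\beta$-*dispersed* for the Lipschitz constant $L$ if, for all $\epsilon\ge T^{-\beta}$,
$$\mathbb E\max_{\rho\in\mathcal C}\big|\{t: u_t\text{ is not $L$-Lipschitz on }\mathcal B(\rho,\epsilon)\cap\mathcal C\}\big|=O(\epsilon T).$$

**Definition 3.** A *restart rule* decides before each round, from the history and its own coins, whether to return a base algorithm to its initial state. The player always plays the base algorithm's choice. The restarts divide $[T]$ into *runs*, and the *age* of a round is the number of earlier rounds in its run. A rule is *blind* if it uses only its coins, and *deterministic* if it uses only the past utilities.

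The *Exponential Forecaster* (EF) with step sizes $\lambda_0,\lambda_1,\ldots\ge0$ plays, in a round $t$ of age $n$, a sample from the density proportional to $\exp(\lambda_n\sum_{i=t-n}^{t-1}u_i)$. Random Restarts EF is the case of a constant step size and a particular blind rule.

We state our general results for a flexible benchmark. Given a family $\mathcal F$ of probability measures on $\mathcal C$ and an interval $I$, let
$$V(I)=\sup_{\nu\in\mathcal F}\sum_{t\in I}\int u_t\,d\nu,\qquad V(\emptyset)=0.$$
Point masses give the usual offline optimum. We use only two properties.

- **(V1)** $V(I\cup I')\le V(I)+V(I')$ for adjacent intervals $I,I'$.
- **(V2)** Appending a round to $I$ increases $V(I)$ by an amount in $[0,H]$.

Let $V_s(I)$ be the largest sum of $V$ over a partition of $I$ into at most $s$ intervals. A base algorithm has *static regret* $r$ if, for every interval $I$, a fresh copy started at the first round of $I$ has expected payoff at least $V(I)-r(|I|)$ on $I$.

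## 3 Restart rules with low shifting regret

Our first rule is for static regret $r(n)=An^\gamma$, where $0<\gamma<1$ and $A\ge H$. Fix an integer $K$ with
$$K^\gamma\ge2\ln K+4.$$
For $\gamma=1/2$ we may take $K=256$. Set
$$\kappa_k=AK^{1+k\gamma},\qquad b_k=\kappa_k\ln K.$$
The *windows of level* $k$ are the intervals $(iK^k,(i+1)K^k]\cap[T]$.

We define a penalized offline value $\Phi_k$, in which a window of level $k$ may be split into its subwindows for a fee $b_k$. Let $\Phi_0(I)=\sum_{t\in I}V(\{t\})$. For $k\ge1$ and $I$ inside one window of level $k$, let
$$\Phi_k(I)=\max\{V(I),\ \Phi_{k-1}(I)-b_k\}.\tag{1}$$
For other intervals let $\Phi_k(I)=\sum_W\Phi_k(I\cap W)$, summing over the windows $W$ of level $k$.

The rule leaves the base algorithm alone until splitting would have gained more than a random threshold. It then moves to the next finer level for the rest of the window.

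> **Algorithm 1: Random Threshold Restarts**
>
> Call $\mathrm{Play}(\lceil\log_KT\rceil)$ at round 1. A call $\mathrm{Play}(k)$ at round $a$ lasts until the end of the level-$k$ window $W$ containing $a$, and does the following.
>
> 1. Restart the base algorithm. If $k=0$, play one round and return.
> 2. Draw a fresh exponential variable $\xi$ of mean 1 and set $\theta=\max\{0,\,b_k-\kappa_k\xi\}$.
> 3. Play until $W$ ends, or until the end of the first round $t$ with $\Phi_{k-1}([a,t])-V([a,t])\ge\theta$.
> 4. Call $\mathrm{Play}(k-1)$ repeatedly until $W$ ends.

With a constant step size, EF has static regret of the form $r(n)=c+\epsilon n$, so short runs are no longer cheap. Our second rule handles this case. It monitors
$$\Delta(I)=V_2(I)-V(I)\ge0,$$
the gain from one shift inside $I$, with a random number of detectors of increasing sensitivity.

> **Algorithm 2: Nested Detector Restarts**
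>
> Input: restart cost $c>0$ and depth $J\ge1$. Let $h_j=(J-j)(4c+H)$ for $0\le j\le J$.
>
> Set $k=0$ and repeat the following, where $a$ is the next round.
>
> 1. Restart the base algorithm and set $a_k=a$.
> 2. While $k<J$ and a fresh fair coin shows heads, increase $k$ by one and set $a_k=a$.
> 3. Play until the end of the first round $t$ with $\Delta([a_j,t])\ge h_j$ for some $j\le k$. Set $k$ to the least such $j$.

Neither rule looks at the base algorithm's choices. Given the utilities and the rule's coins, the runs are fixed intervals, so the static regret bound applies to each run.

## 4 Analysis of algorithms

### 4.1 Regret bounds

In the two theorems the utility sequence is fixed and arbitrary.

**Theorem 4.** *Suppose the base algorithm has static regret $An^\gamma$, with $0<\gamma<1$ and $A\ge H$. There is a constant $C_\gamma$, depending only on $\gamma$, such that the expected payoff under Algorithm 1 is at least*
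$$\max_{\mathcal S}\ \sum_{I\in\mathcal S}\big(V(I)-C_\gamma A|I|^\gamma\big).$$

A player who is told the best segmentation and restarts at its boundaries gets this guarantee with $C_\gamma$ replaced by 1.

**Theorem 5.** *Suppose the base algorithm has static regret $c+\epsilon n$, and let*
$$G=\max_{s\ge1}\big[V_s([T])-sJ(4c+2H)\big]-\epsilon T.$$
*The expected payoff under Algorithm 2 is at least $G-HT2^{-J}$. If $2^J\ge T/\delta$, then with probability at least $1-2\delta$ the expected payoff given the rule's coins is at least $G-2c\ln(1/\delta)$.*

**Corollary 6.** *Let the utilities be $\beta$-dispersed, with $T^{-\beta}\le R/2$, and let $D=d\ln(2RT^\beta)$.*

*(a) EF with $\lambda_n=\frac2H\sqrt{D/(n+1)}$, restarted by Algorithm 1, has $s$-shifted regret*
$$O\big(H\sqrt{sDT}+(sH+L)T^{1-\beta}\big)\quad\text{for all $s$ simultaneously.}$$

*(b) Let $T\ge2sd$ and $J=\lceil\log_2(T/sd)\rceil$. EF with the constant step $\lambda=\sqrt{sJD/T}/H$, restarted by Algorithm 2, has $s$-shifted regret*
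$$O\big(H\sqrt{sJDT}+(sH+L)T^{1-\beta}\big).$$

*Remark.* Theorem 4 is not specific to this setting. For example, Hedge on $N\ge2$ experts with decreasing step sizes, restarted by Algorithm 1, has expected regret $O(H\sum_{I\in\mathcal S}\sqrt{|I|\ln N})$ against every segmentation.

### 4.2 Proofs and insights

We first show that the penalized value is almost additive. Let $\sigma_k=b_1+\dots+b_k$, with $\sigma_0=0$.

**Lemma 7.** *For every $k\ge0$:*

1. *$V\le\Phi_{k+1}\le\Phi_k$.*
2. *Appending a round increases $\Phi_k$ by at most $H$.*
3. *For adjacent intervals, $|\Phi_k(I\cup I')-\Phi_k(I)-\Phi_k(I')|\le\sigma_k$.*

*Proof.* The definitions and (V1) give $\Phi_k\ge V$ for all $k$, and then (1) gives $\Phi_{k+1}\le\Phi_k$. Part 2 follows from (V2) and (1) by induction.

Part 3 is clear for $k=0$. For $k\ge1$, at most one window of level $k$ meets both intervals, and the terms of all other windows cancel. So assume that $I\cup I'$ lies in one window. By induction and part 1,
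$$\Phi_k(I\cup I')\ge\Phi_{k-1}(I)+\Phi_{k-1}(I')-\sigma_{k-1}-b_k\ge\Phi_k(I)+\Phi_k(I')-\sigma_k.$$
In the other direction, $V(I\cup I')\le\Phi_k(I)+\Phi_k(I')$, and
$$\Phi_{k-1}(I\cup I')-b_k\le\big(\Phi_{k-1}(I)-b_k\big)+\big(\Phi_{k-1}(I')-b_k\big)+\sigma_k\le\Phi_k(I)+\Phi_k(I')+\sigma_k.\qquad\square$$

The next lemma is the main step. If the monitored gain peaks at $x$, thresholds just below $x$ cause a wasted restart, while thresholds well below $x$ earn a profit. The exponential law makes these two effects cancel for every $x$, up to a small constant.

**Lemma 8.** *Let $I=[a,e]$ lie in one window of level $k$. If $\mathrm{Play}(k)$ is called at round $a$, its expected payoff on $I$ is at least $\Phi_k(I)-2AK^{k\gamma}$.*

*Proof.* For $k=0$ this follows from the static regret bound. Let $k\ge1$, and put
$$X_t=\Phi_{k-1}([a,t])-V([a,t]),\qquad x=\max_{t\in I}X_t.$$
For every $t\in I$, Lemma 7 and (V1) give
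$$X_e\ge X_t+\Phi_{k-1}((t,e])-V((t,e])-\sigma_{k-1}\ge X_t-\sigma_{k-1}.$$
Hence $X_e\ge x-\sigma_{k-1}$.

Condition on $\theta$. If $\theta>x$, the base algorithm is not interrupted on $I$, and its expected payoff is at least $V(I)-AK^{k\gamma}$.

If $\theta\le x$, let $t$ be the first round with $X_t\ge\theta$. Since $X_a=0$ and $X$ grows by at most $H$ per round, $X_t\le\theta+H$. The possibly empty interval $(t,e]$ is covered by at most $K$ calls to $\mathrm{Play}(k-1)$. By induction, the expected payoff on $I$ is at least
$$V([a,t])-AK^{k\gamma}+\Phi_{k-1}((t,e])-2AK^{1+(k-1)\gamma}.$$
By Lemma 7,
$$V([a,t])+\Phi_{k-1}((t,e])\ge\Phi_{k-1}(I)-\sigma_{k-1}-X_t\ge V(I)+x-\theta-H-2\sigma_{k-1}.$$
We have $\sigma_{k-1}\le b_k/(K^\gamma-1)$ and $H\le AK^{1+(k-1)\gamma}=\kappa_kK^{-\gamma}$. The choice of $K$ therefore gives
$$H+2\sigma_{k-1}+2AK^{1+(k-1)\gamma}\le\kappa_k\,\frac{2\ln K+3}{K^\gamma-1}\le\kappa_k.$$
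In both cases, the expected payoff given $\theta$ is at least
$$V(I)-AK^{k\gamma}+\mathbf 1[\theta\le x]\,(x-\theta-\kappa_k).$$

For $y\ge0$ we have $\Pr(\theta\le y)=\min\{1,e^{(y-b_k)/\kappa_k}\}$. Thus
$$\mathbb E\big[\mathbf 1[\theta\le x](x-\theta-\kappa_k)\big]=\int_0^x\Pr(\theta\le y)\,dy-\kappa_k\Pr(\theta\le x)=(x-b_k)^+-\frac{\kappa_k}{K}.$$
Finally, $\kappa_k/K=AK^{k\gamma}$ and $V(I)+(x-b_k)^+\ge V(I)+(X_e-b_k)^+=\Phi_k(I)$. $\square$

*Proof of Theorem 4.* Let $k=\lceil\log_KT\rceil$ and fix a segmentation $\mathcal S$. Call a window *broken* if it meets more than one segment, and let $N_j$ count the broken windows of level $j$. Expand $\Phi_k([T])$ by (1), taking the second option at broken windows and the first at unbroken ones. The unbroken windows at which the expansion stops refine $\mathcal S$, so by (V1),
$$\Phi_k([T])\ge\sum_{I\in\mathcal S}V(I)-\sum_{j=1}^kb_jN_j.$$

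A segment $I$ meets at most two broken windows of level $j$, so at most $\min\{2K^j,|I|\}$ of its rounds lie in such windows. Every window of level $j$ except the last has length $K^j$. Hence
$$N_j\le1+\sum_{I\in\mathcal S}\min\{2,|I|K^{-j}\}.$$
Splitting the sum according to whether $K^j\le|I|$ gives
$$\sum_{j\ge1}K^{j\gamma}\min\{2,|I|K^{-j}\}\le\Big(\frac2{1-K^{-\gamma}}+\frac1{1-K^{\gamma-1}}\Big)|I|^\gamma.$$
The remaining terms, $\sum_{j\le k}b_j$ and the loss $2AK^{k\gamma}$ in Lemma 8, are $O_\gamma(AT^\gamma)$. Since $T^\gamma\le\sum_{I\in\mathcal S}|I|^\gamma$, the theorem follows. $\square$

We turn to Algorithm 2. The *$h$-partition* of an interval $I$ is formed from left to right. A block starting at $a$ ends at the first $t\in I$ with $\Delta([a,t])\ge h$, and is then called *complete*. If there is no such $t$, the block ends with $I$.

**Lemma 9.** *For $h\ge0$ and every $s$, the blocks $B$ of the $h$-partition of $I$ satisfy*
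$$\sum_BV(B)\ge V_s(I)-(s-1)(h+H).$$

*Proof.* $\Delta$ vanishes on single rounds and, by (V2), grows by at most $H$ per round. So $\Delta\le h+H$ on every prefix of a block.

For $t$ in a block starting at $a$, let $v_t=V([a,t])-V([a,t-1])$. Then $\sum_{t\in I}v_t=\sum_BV(B)$. For an interval $[p,q]$ inside that block,
$$V([p,q])-\sum_{t=p}^qv_t=V([a,p-1])+V([p,q])-V([a,q])\le h+H,$$
and the left side is zero if $p=a$.

The block boundaries cut any interval $I'\subseteq I$ into pieces, and every piece but the first starts a block. By (V1), $V(I')\le\sum_{t\in I'}v_t+h+H$. The error term is absent if $I'$ starts where $I$ does. Summing over the intervals of an optimal partition proves the lemma. $\square$

*Proof of Theorem 5.* Build a tree of blocks. Level 0 is the $h_0$-partition of $[T]$. The children of a block of level $j<J$ form its $h_{j+1}$-partition. Blocks of level $J$ are single rounds, since $h_J=0$. The tree depends only on the utilities.

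Give each block $B$ of level below $J$ an independent fair bit $\chi_B$. Call a block *visited* if all its proper ancestors have bit 1. Identifying these bits with the coins in step 2, the runs of Algorithm 2 are exactly the visited blocks that have bit 0 or level $J$. Let $\mathcal G$ be the set of visited complete blocks of level below $J$.

By (V1), replacing a block by its children never decreases the sum of $V$. If $B$ is complete and has level $j<J$, Lemma 9 with $s=2$ shows that the sum increases by at least
$$\Delta(B)-h_{j+1}-H\ge h_j-h_{j+1}-H=4c.$$
Applying Lemma 9 to level 0 as well, we get for every $s$
$$\sum_{\text{runs }E}V(E)\ge V_s([T])-(s-1)(h_0+H)+4c\sum_{B\in\mathcal G}\chi_B.$$

An incomplete block ends where its parent does, or at $T$ if it has level 0. So every run of level below $J$ ends at $T$ or together with a block of $\mathcal G$. There are thus at most $|\mathcal G|+1$ such runs, and each loses at most $c+\epsilon|E|$ against $V(E)$. A run of level $J$ loses at most $H$.

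Let $Y$ count the runs of level $J$, and let $Z=\sum_{B\in\mathcal G}(1-4\chi_B)$. Since $(s-1)(h_0+H)+c\le sJ(4c+2H)$, the expected payoff given the bits is at least
$$G-cZ-HY.$$

Each round is a run of level $J$ with probability $2^{-J}$. So $\mathbb EY=T2^{-J}$, and $\Pr(Y>0)\le\delta$ when $2^J\ge T/\delta$.

Now reveal the bits level by level. Whether $B\in\mathcal G$ is known before $\chi_B$ is revealed, and
$$\mathbb Ee^{(1-4\chi_B)/2}=\tfrac12(e^{1/2}+e^{-3/2})<1.$$
Hence $\mathbb Ee^{Z/2}\le1$. This gives $\mathbb EZ\le0$ and $\Pr(Z>2\ln(1/\delta))\le\delta$. $\square$

For dispersed functions, we must avoid paying for the discontinuities once per run. We do so by using local averages in the benchmark. For $0<w\le R/2$, let $\eta=w/2R$, and let $\mathcal F_w$ consist of the uniform measures on the sets $(1-\eta)\rho+\eta\mathcal C$, $\rho\in\mathcal C$. The following standard bound (cf. [6, 3]) is proved in Appendix A.

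**Lemma 10.** *Let $D=d\ln(2R/w)$. For the family $\mathcal F_w$, EF with positive nonincreasing step sizes has static regret*
$$r(n)=\frac D{\lambda_{n-1}}+\frac{H^2}8\sum_{j<n}\lambda_j.$$

*Proof of Corollary 6.* Take $w=T^{-\beta}$, so that $D\ge d$. The set $(1-\eta)\rho+\eta\mathcal C$ lies in $\mathcal B(\rho,w)\cap\mathcal C$. Let $M$ be the largest number of utilities that fail to be $L$-Lipschitz on one such ball. For every interval $I$ and every $\rho\in\mathcal C$,
$$V(I)\ge\sum_{t\in I}u_t(\rho)-HM-Lw|I|.$$
So $V_s([T])$ falls short of the benchmark in Definition 1 by at most $sHM+LwT$. The expectation of this quantity is $O((sH+L)T^{1-\beta})$.

In (a), Lemma 10 gives $r(n)\le H\sqrt{Dn}$. Apply Theorem 4 and the inequality $\sum_{I\in\mathcal S}\sqrt{|I|}\le\sqrt{sT}$.

In (b), apply Theorem 5 with $c=D/\lambda$ and $\epsilon=\lambda H^2/8$. The terms $sJc$ and $\epsilon T$ are $O(H\sqrt{sJDT})$. So are the other two, because $sJ\le T$ and $T2^{-J}\le sd\le\sqrt{sDT}$. $\square$

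*Remark.* If the utilities are $L$-Lipschitz everywhere, then $M=0$ and $w$ is ours to choose. For $H,L,R=O(1)$, the choice $w=\frac R2\sqrt{sd/T}$ in (b) gives regret
$$O\big(\sqrt{sdT}\log(T/sd)\big).\tag{2}$$

## 5 Implementation of algorithms

Both rules query and update the base algorithm exactly once per round. For EF, the player samples from one exponential density and computes no mixture weights. The remaining work is the evaluation of $V$, whose cost depends on the problem.

In Algorithm 1 only one statistic is monitored at a time. When round $t$ is appended, the only terms of (1) that change belong to windows containing $t$. If we store at each level the sum over finished subwindows, a round needs at most $\lceil\log_KT\rceil+1$ evaluations of $V$.

In Algorithm 2 the expected number of active detectors in any given round is less than two. A detector started at $a$ keeps two numbers $U(\nu),U_2(\nu)$ for each $\nu\in\mathcal F$, both initially zero. It updates them by
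$$U_2(\nu)\leftarrow\max\{U_2(\nu),V([a,t-1])\}+\int u_t\,d\nu,\qquad U(\nu)\leftarrow U(\nu)+\int u_t\,d\nu.$$
Then $V([a,t])=\sup U$ and $\Delta([a,t])=\sup U_2-\sup U$. For $N$ experts this takes $O(N)$ expected time per round.

## 6 Lower bounds

Our lower bounds use linear utilities on $\mathcal C=[-1,1]^d$, $d\ge3$. These are $\beta$-dispersed for every $\beta$. Below, $C_0$ is a sufficiently large absolute constant.

**Theorem 11.** *Let $s\ge2$ and $T\ge C_0sd$. For any step sizes, and any restart rule that is blind or deterministic, there are linear utilities $u_t:\mathcal C\to[0,1]$ on which EF has $s$-shifted regret $\Omega((sd)^{1/3}T^{2/3})$.*

**Theorem 12.** *Let $s\ge3$ and $T\ge C_0sd$. For any constant step size and any restart rule, there are linear utilities $u_t:\mathcal C\to[0,1]$ on which EF has $s$-shifted regret $\Omega(\sqrt{sdT}\log(T/sd))$.*

Theorem 12 matches (2). Theorem 11 is tight up to a logarithmic factor: with the step sizes of Corollary 6(a), restarting every $n$ rounds loses $O(T\sqrt{D/n}+sn)$ against $V_s([T])$, and we can optimize $n$.

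The constructions combine alternating and constant utilities, as in lower bounds for multiplicative weights [10]. An adversary that withdraws a change once it is detected also appears, for bandits, in [19].

Let $q=d-2$. Write points as $(x,y,z_1,\dots,z_q)$, and let
$$f_t=(-1)^tx+g_ty+\frac{e_t}q\sum_{i=1}^qz_i,\qquad |g_t|\le1,$$
where $e_t=1$ unless we say otherwise. The utility $u_t=(f_t+3)/6$ takes values in $[0,1]$ and is $\frac12$-Lipschitz in the sup norm. We work with $f_t$, which only rescales the step sizes and the regret.

EF samples the coordinates independently. At age $i$, a coordinate whose coefficients have summed to $S$ during the run has mean $m(\lambda_iS)$, where $m(v)=\coth v-1/v$ and $m(0)=0$. The function $m$ is odd and increasing. For $v\ge0$ it satisfies (Appendix A)
$$\frac1{1+v}\le1-m(v)\le\frac2{1+v},\qquad m(v)\ge\frac{\min\{v,1\}}4.\tag{3}$$
Relative to $x=0$ and $z=\mathbf 1$, a round of age $i$ therefore loses
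$$\omega_i=\mathbf 1[i\text{ odd}]\,m(\lambda_i)\ \text{ on }x,\qquad\zeta_i=1-m(\lambda_ii/q)\ \text{ on }z.$$
The first loss penalizes large steps and the second penalizes small ones. We use the coordinate $y$ to imitate shifts.

*Proof of Theorem 11.* Let $n=\lceil(qT^2/s^2)^{1/3}\rceil$ and $p=\lfloor s/2\rfloor$. Then $q\le n\le T/(12s)$. Both $pn$ and $T\sqrt{q/n}$ have the order claimed in the theorem.

Call a round *young* if its age is below $2n$, and let $\alpha=\sqrt{q/2n}\le1$. For odd $i<2n$, (3) gives $\omega_i\ge\alpha/4$ if $\lambda_i\ge\alpha$, and $\zeta_i\ge\alpha/2$ otherwise. Also $\zeta_0=1$. In each run at least half of the young rounds have zero or odd age. Hence
$$\text{total loss on }x\text{ and }z\ \ge\ \frac\alpha8\cdot\#\{\text{young rounds}\}.\tag{4}$$

*Blind rules.* Consider the first $M=\lfloor T/2n\rfloor-1$ consecutive blocks of length $2n$. We have $M\ge T/4n\ge s$. Call a block *quiet* if a run starts in it with probability less than $1/2$. This does not depend on the utilities.

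Suppose fewer than $p$ blocks are quiet, and take $g_t=0$ throughout. The $2n$ rounds beginning with the first start in a block are young, and each round is counted for at most two blocks. The expected number of young rounds is thus at least $nM/4\ge T/16$, and (4) gives the bound.

Otherwise choose $p$ quiet blocks. Let $g_t=1$ on their first halves, $g_t=-1$ on their second halves, and $g_t=0$ elsewhere. A comparator with $2p\le s$ segments plays $(0,g_t,\mathbf 1)$ whenever $g_t\ne0$. The player's expected loss against it is nonnegative in every coordinate and round.

Suppose no run starts in a chosen block. Pair the round that takes the coefficient sum of $y$ from $j$ to $j+1$ with the round that takes it back. The player's gains on $y$ in these rounds are $m(\lambda j)$ and $-m(\lambda'(j+1))$, for some $\lambda,\lambda'\ge0$. At least one of them is nonpositive, so the block costs at least $n$. The expected regret is at least $pn/2$.

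*Deterministic rules.* We construct the utilities round by round, knowing the age $i$ of the next round. Let $g_t=1$ if $(i\bmod2n)<n$, and $g_t=-1/12$ otherwise. A *dip* is completed whenever a round of age $i\equiv2n-1\pmod{2n}$ is played. After $p$ completed dips, set $g_t=0$ for the rest of the game.

In a round with $g_t=-1/12$, the coefficient sum of $y$ is at least $i/3$. By (3), the player's gain on $y$ relative to $y=1$ is at most
$$\frac1{12}\cdot\frac2{1+\lambda_ii/3}\le\frac1{2(1+\lambda_ii)}\le\frac{\zeta_i}2.$$
In other rounds this gain is nonpositive. So the regret against the fixed point $(0,1,\mathbf 1)$ is at least half the left side of (4).

If $p$ dips are completed, let the comparator play $y=-1$ during the first $p-1$ of them and from the start of the last one onward. This uses $2p$ segments and adds $pn/6$ to the regret.

Otherwise, note that a run with $j$ completed dips has at most $2nj$ rounds that are not young. At least $T-2np\ge T/2$ rounds are then young, and (4) gives the bound. $\square$

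The second construction applies to every rule if the adversary is told of each restart before choosing the next utility.

*Proof of Theorem 12.* Let $\lambda$ be the step size and $Q=T/(sq)\ge C_0$. We must show regret $\Omega(T\ln Q/\sqrt Q)$.

*Large steps: $\lambda\ge\ln Q/\sqrt Q$.* Take $g_t=0$. At least half the rounds have zero or odd age, and each of them loses at least $\min\{\lambda,1\}/4$.

*Small steps: $\lambda\le1/(\sqrt Q\ln Q)$.* Take $g_t=0$, and flip the sign of $e_t$ every $\lceil T/s\rceil$ rounds. The coefficient sum of each $z_i$ over any interval is at most $2Q$ in absolute value. Against $(0,0,e_t\mathbf 1)$, every round loses at least
$$1-m(2\lambda Q)\ge\frac{\ln Q}{3\sqrt Q}.$$

*Intermediate steps.* Let
$$\tau=q/\lambda,\qquad n=\lceil qQ^{3/4}\rceil,\qquad\mu=\frac\tau4\ln\Big(1+\frac n\tau\Big),\qquad\ell=\Big\lfloor\frac{\mu\ln Q}8\Big\rfloor.$$
Here $q\sqrt Q/\ln Q\le\tau\le q\sqrt Q\ln Q$. For large $Q$ it follows that $\mu=\Theta(\tau\ln Q)$, that $\ell=\Theta(\tau\ln^2Q)$, and that $\ell\le n$.

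Use the first $M=\lfloor T/2n\rfloor-1\ge sQ^{1/4}/4$ blocks of length $2n$. Draw independent geometric variables $G_1,\dots,G_M$ with $\Pr(G_i\ge j)=(\mu/(1+\mu))^j$, so that $\mathbb EG_i=\mu$. In block $i$, let $g_t=1$ for $n$ rounds, followed by a dip of $\min\{G_i,n\}$ rounds with $g_t=-1$. Elsewhere let $g_t=0$.

We first show that the player cannot beat the fixed point $(0,1,\mathbf 1)$ in expectation. Let $P$ be the expected number of these blocks in which a run starts.

*Gain on $y$.* The function $\psi(S)=\lambda^{-1}\ln\big(\frac12\int_{-1}^1e^{\lambda Sy}dy\big)$ is convex, with $\psi(0)=0$, $\psi'(S)=m(\lambda S)$ and $\psi(S)\le|S|$. Consider a run $E$, and let $S_E=\sum_{t\in E}g_t$. Since $g\psi'(S)\le\psi(S+g)-\psi(S)$, the player's mean payoffs on $y$ during $E$ sum to at most $|S_E|$. The gain relative to $y=1$ is thus at most $2\max\{0,-S_E\}$.

A run starting in block $i$ meets later blocks in prefixes, and these have nonnegative sums. So the runs starting in block $i$ together gain at most twice the number of dip rounds left in that block at the first start. The decision to start a run depends only on the past. By memorylessness, this number has conditional expectation at most $\mu$. The expected gain on $y$ is therefore at most $2\mu P$.

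*Loss on $z$.* The $n$ rounds beginning with the first start in a block have ages at most $0,1,\dots,n-1$, respectively. By (3), they lose at least
$$\sum_{j<n}\frac1{1+j/\tau}\ge\tau\ln\Big(1+\frac n\tau\Big)=4\mu.$$
Each round is counted for at most two blocks, so the expected loss on $z$ is at least $2\mu P$. The loss on $x$ is nonnegative. Hence the expected regret against $(0,1,\mathbf 1)$ is nonnegative.

A shifting comparator can select the longest dips. Let $p=\lfloor(s-1)/2\rfloor\ge s/4$, and divide the blocks into $p$ groups of at least $Q^{1/4}/4$ blocks each. Each dip has length at least $\ell$ with probability at least $e^{-\ell/\mu}\ge Q^{-1/8}$. So each group contains such a dip with probability at least $1/2$.

Playing $y=-1$ on the longest dip of each group uses at most $2p+1\le s$ segments. In expectation it gains at least
$$p\ell=\Omega(s\tau\ln^2Q)=\Omega(sq\sqrt Q\ln Q)=\Omega(T\ln Q/\sqrt Q)$$
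over the fixed point. Some realization of $G_1,\dots,G_M$ then gives the required utilities. $\square$

*Remark.* Every comparator in this section uses at most two distinct points. So both theorems also hold for the (2-sparse, $s$-shifted) regret of [5, 2], for which Generalized Share EF [2] achieves $O(\sqrt{(d+s)T\log T})$. With a constant step size, no restart rule can therefore reproduce the long-term memory of that algorithm.

## 7 Discussion and open problems

Random Restarts EF fails because its restart times ignore the data. Deterministic change detection also fails, but randomized detection turns a single static learner into one that competes with every segmentation. With a constant step size, the remaining cost relative to Fixed Share EF is a factor of order $\sqrt{\log T}$, and decreasing step sizes remove it.

Theorem 4 holds only in expectation, and we have not optimized its constant. We do not know its best high-probability form. Unlike the reductions in [7, 13], our bounds concern whole segmentations rather than individual intervals. Our lower bounds leave open the dimensions $d\le2$. It would also be interesting to know whether a rule that can restore saved states, while still running one copy, can achieve the sparse bound of [2].

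## Appendix A: Estimates for the Exponential Forecaster

*Proof of Lemma 10.* Let $U_j$ be the sum of the first $j$ utilities of the run, and let $P_j$ be the expected payoff at age $j$. Define
$$\Psi_\lambda(U)=\frac1\lambda\ln\Big(\frac1{\mathrm{Vol}(\mathcal C)}\int_{\mathcal C}e^{\lambda U}\Big).$$
By Jensen's inequality, $\Psi_\lambda(U)$ is nondecreasing in $\lambda$. Hoeffding's lemma gives
$$\Psi_{\lambda_j}(U_{j+1})-\Psi_{\lambda_j}(U_j)\le P_j+\lambda_jH^2/8.$$
Since the step sizes do not increase, summing yields
$$\Psi_{\lambda_{n-1}}(U_n)\le\sum_{j<n}\big(P_j+\lambda_jH^2/8\big).$$
Each $\nu\in\mathcal F_w$ is uniform on a subset of $\mathcal C$ of relative volume $\eta^d=e^{-D}$. Restricting the integral to that subset and applying Jensen's inequality gives
$$\Psi_{\lambda_{n-1}}(U_n)\ge\int U_n\,d\nu-D/\lambda_{n-1}.\qquad\square$$

*Proof of (3).* The value $m(v)$ is the mean of the density proportional to $e^{vx}$ on $[-1,1]$. So $m$ is odd, and it is increasing because its derivative is a variance. For $v>0$,
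$$1-m(v)=\frac1v-\frac2{e^{2v}-1}.$$
This is at most $\min\{1,1/v\}\le2/(1+v)$. It is at least $1/(1+v)$, because $e^{2v}-1\ge2v+2v^2$. For $0\le v\le1$,
$$m(v)=\frac{\int_0^1x\sinh(vx)\,dx}{\int_0^1\cosh(vx)\,dx}\ge\frac v{3\sinh1}\ge\frac v4,$$
and monotonicity covers $v>1$. $\square$
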